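# Online volume sampling: irrevocable selection of a well-conditioned basis from a randomly ordered stream

Claude

*Autonomous unpublished manuscript*

**Keywords:** Dimensionality reduction; Orthogonal component; Volume sampling; Condition number; Online learning

## Abstract

Incremental orthogonal component analysis (IOCA) decides once, on arrival, whether a vector joins a Gram–Schmidt basis. We show that such irrevocable decisions can reproduce offline volume sampling. For any vectors in the unit ball arriving in random order, and any ridge parameter $\lambda\ge12$, our rule selects a set whose law at each time $t$ is within total variation $6(1+\ln t)D/\lambda$ of volume sampling on the data seen. Here $D$ is the effective dimension. When $\lambda\gg D\ln t$, the offline bounds on dimension, error and conditioning therefore hold with the same constants outside an event of small probability. The rule runs in expected polynomial time but stores the past. A second rule needs only a covariance sketch. For $\lambda$ at least logarithmic, it has polynomially bounded condition number with high probability. In contrast, on an explicit i.i.d. stream, every threshold policy on the residual norm needs a superpolynomial condition number to reach mean squared error $1/100$, with probability at least $0.9$.

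## 1. Introduction

Zhu, Xu, Shen, and Zhao (2017) proposed IOCA for reducing the dimension of a data stream. Each input is orthogonalized against the current components, and its residual becomes a new component if it passes a threshold. A rejected input is never reconsidered, and a component is never changed.

The threshold has three tasks: finding the target dimension, keeping the error small, and keeping the computed components orthogonal. The third is supported by the observation that small residuals are never normalized. However, the loss of orthogonality in modified Gram–Schmidt is governed by the condition number of the accepted vectors (Björck, 1967). This number can be exponentially large even when no residual is small.

Offline, volume sampling performs all three tasks. It chooses a subset with probability proportional to a weighted squared volume, so a new vector makes the vectors resembling it less likely. This seems to require exchanges. We show that random order makes exchanges unnecessary. For inputs in the unit ball, we prove the following.

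1. **Volume sampling can be done online.** In random order, an irrevocable polynomial-time rule follows the offline law at each time, with the error stated in the abstract (Theorem 4.1). The resulting bound on the pseudoinverse is optimal up to a constant, even among offline methods.
2. **Polynomial conditioning is cheap.** It suffices to compare the residual with the energy of the past data in the candidate direction (Theorem 4.2). With the covariance matrix stored, a logarithmic number of bits then keeps the components orthogonal on randomly ordered streams, without reorthogonalization (Corollary 4.2).
3. **Thresholds cannot do this.** Every threshold policy fails to combine accuracy with polynomial conditioning on one i.i.d. stream, even if it is randomized and knows the distribution (Theorem 5.1). In adversarial order, no irrevocable rule can be both well conditioned and accurate on every prefix (Proposition 5.1).

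Section 2 reviews earlier work. Section 3 describes the rules, Section 4 states their guarantees, and Section 5 gives the lower bounds. Section 6 concludes. The longer proofs are in the appendices.

## 2. Related work

Strong rank-revealing QR selects well-conditioned columns by repeated exchanges (Gu & Eisenstat, 1996). Volume sampling gives comparable bounds in expectation (Deshpande, Rademacher, Vempala, & Wang, 2006; Avron & Boutsidis, 2013). Its random-size version is a determinantal process (Kulesza & Taskar, 2012; Mutný, Dereziński, & Krause, 2020).

Randomly pivoted Cholesky (Chen, Epperly, Tropp, & Webber, 2025; Epperly, 2026) and conditional determinantal sampling (Grigori & Xue, 2026) add columns incrementally, but they choose from the whole matrix. Random pivots alone do not ensure stability, as Shah and Urschel (2026) show for Gaussian elimination.

In the online setting, Engel, Mannor, and Meir (2004) used a residual threshold to build kernel dictionaries. Cohen, Musco, and Pachocki (2016), Bhaskara, Lattanzi, Vassilvitskii, and Zadimoghaddam (2019), and Braverman et al. (2020) bound the size and error of irrevocable selections in arbitrary order. To our knowledge, no earlier irrevocable rule was known to keep every prefix accurate while bounding the condition number of the selected basis polynomially, even for i.i.d. inputs.

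We use three earlier ideas.

- Volume samples of consecutive sizes can be coupled so that one contains the other (Borcea, Brändén, & Liggett, 2009; see also Lyons, 2003). We need to sample such a coupling, and do so by turning the induction of Feder and Mihail (1992) into a martingale.
- Solving an offline problem on the observed set and acting only on its newest element is a technique from secretary problems (Kesselheim, Radke, Tönnis, & Vöcking, 2013).
- The Frobenius norm of the pseudoinverse is a familiar potential in offline selection (Avron & Boutsidis, 2013; Damle, 2026).

## 3. Irrevocable selection of orthogonal components

The inputs $x_1,\dots,x_N\in\mathbb R^d$ satisfy $\|x_t\|\le1$. *Random order* means a uniformly random permutation of an arbitrary dataset, in which equal vectors count as different elements. An i.i.d. stream is in random order conditionally on its multiset of values.

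Let $Z_t$ be the unordered set of the first $t$ inputs. A rule starts from $S_0=\emptyset$ and, on seeing $x_t$, chooses $S_t=S_{t-1}$ or $S_t=S_{t-1}+x_t$. Accepted vectors are orthogonalized as in IOCA. Arithmetic is exact except in Corollary 4.2.

### 3.1. Volume as a measure of independence

For a set $S$, let $X_S$ be the matrix of its vectors, $V_S$ their span, and $\kappa(X_S)=\|X_S\|\|X_S^+\|$. Put $w(S)=\det(X_S^\top X_S)$ and $w(\emptyset)=1$. Then

$$w(S+x)=w(S)\operatorname{dist}^2(x,V_S)\le w(S).\tag{1}$$

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $X_Z$. *Volume sampling* on $Z$ with parameter $\lambda$ is the law

$$\pi_Z(S)=\frac{\lambda^{-|S|}w(S)}{\prod_i(1+\sigma_i^2/\lambda)},\qquad S\subseteq Z.$$

Write $\mathrm{Vol}_k$ for this law conditioned on $|S|=k$. Since $\sum_Sz^{|S|}w(S)=\prod_i(1+z\sigma_i^2)$, the size $|S|$ is distributed as a sum of independent Bernoulli variables. Its mean is the *effective dimension*

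$$D(Z)=\sum_i\frac{\sigma_i^2}{\sigma_i^2+\lambda}\le\min\{d,|Z|/\lambda\},$$

which increases with $Z$. Let $\mathrm{OPT}_j=\sum_{i>j}\sigma_i^2$ be the error of uncentered rank-$j$ PCA. Comparing terms gives

$$\lambda D\le\min_j(\mathrm{OPT}_j+\lambda j)\le2\lambda D.\tag{2}$$

Thus $\lambda$ is the price of one component. We measure a rule by its conditioning and by

$$K_t=|S_t|,\qquad \mathcal E_t=\sum_{s\le t}\operatorname{dist}^2(x_s,V_{S_t}).$$

### 3.2. Nomination policy

Let $S\subseteq Z$ be linearly independent, with $|S|=k<\operatorname{rank}X_Z$. The following procedure nominates one further element.

It keeps a set $P$ of inspected elements, initially empty. Let $\mu$ and $\nu$ be $\mathrm{Vol}_k$ and $\mathrm{Vol}_{k+1}$, each conditioned to agree with $S$ on $P$. Let $\mu_y$ and $\nu_y$ be their probabilities of containing $y$.

**Nominate$(Z,S)$**

1. Let $F=\{y:0<\nu_y<1\}$. If $F$ is empty, $\nu$ is concentrated on one set $S'$. Return the element of $S'\setminus S$.
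2. If some $y\in F$ has $\nu_y=\mu_y$, choose such a $y$ uniformly. Otherwise choose $y\in F$ with probability proportional to
$$\frac{\nu_y(1-\nu_y)}{\nu_y-\mu_y}.\tag{3}$$
3. Add $y$ to $P$ and go to step 1.

**Lemma 3.1.** *The procedure is well defined, uses polynomially many arithmetic operations, and ends with $S'\supset S$. If $S\sim\mathrm{Vol}_k$, then $S'\sim\mathrm{Vol}_{k+1}$.*

The proof is in Appendix A.

### 3.3. The algorithms

For the current set $Z$, put

$$P_j=\pi_Z(|S|=j),\qquad c_j=\sum_{i\ge j}(i-D(Z))P_i\ \ge0.$$

These numbers are computed from the characteristic polynomial of $X_Z^\top X_Z$.

**Algorithm 1 (online volume sampling).** For each input $x_t$:

1. Set $Z=Z_t$, which includes $x_t$, and $k=|S_{t-1}|$.
2. Draw a Poisson number with mean $\lambda c_{k+1}/P_k$. Run Nominate$(Z,S_{t-1})$ independently that many times.
3. If $x_t$ was nominated $J$ times, accept it with probability $\min\{1,J/\lambda\}$.

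If $k=\operatorname{rank}X_Z$, then $c_{k+1}=0$ and no call is made. The algorithm needs neither $N$ nor a target dimension.

The second algorithm does not store the inputs. Let $\Sigma_t=\sum_{s\le t}x_sx_s^\top$. It uses any symmetric matrix $M_t$, determined by $x_1,\dots,x_t$, such that

$$\lambda I+\Sigma_t\preceq M_t\preceq\lambda'I+\Sigma_t.\tag{4}$$

**Algorithm 2 (directional policy).** For each input $x_t$:

1. Update $M_t$, and compute the residual $r_t$ of $x_t$ by modified Gram–Schmidt.
2. If $r_t\ne0$, set $b=r_t/\|r_t\|$ and accept with probability
$$p_t=\frac{\|r_t\|^2}{b^\top M_tb}.$$

Here $p_t\le1$, because $b^\top\Sigma_tb\ge(b^\top x_t)^2=\|r_t\|^2$. The choice $M_t=\lambda I+\Sigma_t$ costs $O(d^2)$ per input and involves no eigenproblem or inversion.

For large $d$, one can use Frequent Directions (Ghashami, Liberty, Phillips, & Woodruff, 2016). In $O(d\ell)$ memory and amortized time per input, it maintains a matrix $F_t$ with $O(\ell)$ rows such that

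$$0\preceq\Sigma_t-F_t^\top F_t\preceq\frac{\mathrm{OPT}_j}{\ell-j}I\qquad(j<\ell).$$

If $\ell>2D(Z_N)$, then (2) shows that $M_t=2\lambda I+F_t^\top F_t$ satisfies (4) with $\lambda'=2\lambda$. The cost per input is then $O(d(K_t+\ell))$, compared with $O(dK_t)$ for IOCA.

## 4. Analysis

### 4.1. Analysis of the selection process

**Theorem 4.1.** *Let vectors in the unit ball arrive in random order, and let $\lambda\ge12$. For every $t$ and every $t$-element subset $Z$ of the data, Algorithm 1 satisfies*

$$d_{\mathrm{TV}}\big(\operatorname{Law}(S_t\mid Z_t=Z),\ \pi_Z\big)\le\frac{6(1+\ln t)D(Z)}{\lambda}.\tag{5}$$

*Step $t$ takes an expected number of arithmetic operations polynomial in $t$ and $d$.*

The proof is in Appendix B. Its idea is that a rule which ignores the newest input falls behind $\pi_Z$ by the factor $1-(|S|-D)/t$, to first order. This factor depends only on the size of $S$, so additions alone can repair it.

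At a fixed tolerance $\lambda=\varepsilon N$, the right side of (5) is at most $6(1+\ln N)/(\varepsilon^2N)$. It tends to zero uniformly over all datasets and dimensions.

### 4.2. Analysis of effectiveness

**Corollary 4.1.** *In the setting of Theorem 4.1, fix $t$, condition on $Z_t=Z$, and write $D=D(Z)$. On a possibly enlarged probability space there is an event $G$, of probability at least $1-6(1+\ln t)D/\lambda$, such that*

$$\mathbb E[K_t1_G]\le D,\qquad \mathbb E[\mathcal E_t1_G]\le\lambda D\le\min_j(\mathrm{OPT}_j+\lambda j),$$

$$\mathbb E\big[\|X_{S_t}^+\|_F^21_G\big]\le t/\lambda,\qquad \mathbb E\big[\|X_{S_t}^+X_Z\|_F^21_G\big]\le tD.$$

*Proof.* Couple $S_t$ optimally with $S\sim\pi=\pi_Z$, and let $G=\{S_t=S\}$. What remains are standard offline computations. We have $\mathbb E|S|=D$, and (1) gives

$$\mathbb E\sum_x\operatorname{dist}^2(x,V_S)=\lambda\sum_S\sum_{x\notin S}\pi(S+x)=\lambda D.$$

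Next, $\|X_S^+\|_F^2=\sum_{y\in S}w(S-y)/w(S)$. Its mean is at most $\lambda^{-1}\sum_S\sum_{y\in S}\pi(S-y)\le t/\lambda$.

Finally, let $x\notin S$. Cramer's rule, applied to the projection of $x$ on $V_S$, gives $(X_S^+x)_y^2\le w(S-y+x)/w(S)$. Each $x\in S$ has $\|X_S^+x\|^2=1$. Summing, the last mean is at most $\mathbb E[|S|(t-|S|)+|S|]\le tD$. □

The last bound says that the coefficients expressing the data in the selected vectors have mean square at most about one. This is an averaged form of the coefficient bound in strong rank-revealing QR.

The bound $t/\lambda$ is optimal up to a constant. For even $t\ge8\lambda$, take $t/2$ copies of each of two unit vectors whose angle has squared sine $8\lambda/t$. One vector leaves error $4\lambda\ge2\lambda D$. Two independent vectors have $\|X_S^+\|_F^2=t/(4\lambda)$.

**Theorem 4.2.** *Run Algorithm 2 on $N$ vectors in the unit ball, and let $\sigma_i$ be the singular values of the full data matrix.*

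*(a) In every input order,*

$$\mathbb EK_N\le\sum_i\ln(1+\sigma_i^2/\lambda),\qquad \mathbb E\mathcal E_N\le\lambda'\,\mathbb EK_N.$$

*(b) Let $0<\eta\le1$, $0<\delta<1$ and $\lambda\ge2\eta^{-2}\ln(2dN/\delta)$. For i.i.d. inputs, with probability at least $1-\delta$,*

$$\|X_{S_N}^+\|_F^2\le\frac2\delta\Big(1+\frac N\lambda\Big)^{2+\eta}.$$

*In random order, the same holds with an additional factor $(N+1)^{1+\eta}$.*

The proof is in Appendix C. Part (a) applies to every prefix, and implies

$$\mathbb E\mathcal E_N\le\frac{\lambda'}{\lambda}\min_j\big(\mathrm{OPT}_j+\lambda j\ln(1+N/\lambda)\big).$$

Part (b) bounds all intermediate condition numbers, since $\kappa(X_{S_t})\le\sqrt{K_N}\,\|X_{S_N}^+\|_F$.

**Corollary 4.2.** *There is an absolute constant $c$ with the following property. Let $0<\delta<1$, $\Gamma=2dN/\delta$ and $2\ln\Gamma\le\lambda\le N$. Run Algorithm 2 with $M_t=\lambda I+\Sigma_t$ on randomly ordered floating-point vectors in the unit ball. Assume the standard rounding model, with unit roundoff $u$ and no underflow or overflow. With probability at least $1-\delta-\Gamma^cu$, the computed components $\hat B$ satisfy*

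$$\|I-\hat B^\top\hat B\|\le\Gamma^cu.$$

IOCA emits the coordinates of $x_t$ on arrival, so their error is $\operatorname{dist}(x_t,V_{S_t})$. This error is controlled by the quantities already bounded.

**Proposition 4.1.** *For any irrevocable rule and randomly ordered inputs in the unit ball, with probability at least $1-\delta$,*

$$\sum_{t\le N}\operatorname{dist}^2(x_t,V_{S_t})\le1+\sum_{t=1,2,4,\ldots;\ t<N}\Big(2\mathcal E_t+\frac94K_t\ln N+\frac94\ln\frac{eN}\delta\Big).$$

Both statements are proved in Appendix D.

## 5. Comparisons on synthetic streams

### 5.1. Comparison with threshold policies

A *threshold policy* chooses $T_t$ before seeing $x_t$, and accepts exactly when $r_t\ne0$ and $\|r_t\|\ge T_t$. The threshold may depend on the entire past, on private randomness and on the input distribution. On unit vectors, this class contains IOCA with any threshold function. It also contains acceptance with probability proportional to $\|r_t\|^2$.

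**Theorem 5.1.** *For every sufficiently large $d$ there is a distribution $Q$ on unit vectors in $\mathbb R^d$ with the following property. Run any threshold policy on i.i.d. inputs from $Q$. With probability at least $0.9$, for all $t$,*

$$\mathbb E_{x\sim Q}\operatorname{dist}^2(x,V_{S_t})\le\frac1{100}\quad\Longrightarrow\quad\kappa(X_{S_t})\ge d^{(\log_2d)/40}.$$

The proof is in Appendix E.

For comparison, run Algorithm 1 on this stream with $\lambda=d^2$ and $N=10^5d^3$. The distribution $Q$ consists of at most $d$ atoms, each of mass $\Omega(1/d)$. With probability $1-o(1)$, each appears with at least half its expected frequency, so the error under $Q$ is at most $2\mathcal E_N/N$. Corollary 4.1 and Markov's inequality then give error at most $1/100$ and $\kappa=O(d)$, with probability at least $0.9$.

### 5.2. Influence of the input order

**Proposition 5.1.** *There are arbitrarily long streams of unit vectors in $\mathbb R^d$ on which every irrevocable, linearly independent selection with $\mathcal E_t/t<1/(5d)$ for all $t\ge N/d$ ends with $\kappa\ge2^{d-1}$.*

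*Proof.* Present $v_1=\mathbf e_1$ and then $v_j=(2\mathbf e_{j-1}+\mathbf e_j)/\sqrt5$ for $j=2,\dots,d$, each repeated $N/d$ times. If no copy of $v_j$ is accepted, the mean error at the end of its block is at least $1/(5j)$. So all $d$ vectors are accepted. The vector $z=\sum_j(-2)^{j-1}\mathbf e_j$ then satisfies $\|X_{S_N}^\top z\|=1$ and $\|z\|\ge2^{d-1}$. □

## 6. Conclusion

On randomly ordered bounded data, irrevocable selection can deliver automatic dimension, small error and numerical orthogonality together. When $\lambda\gg D\ln t$, it can reproduce offline volume sampling. A threshold on the residual norm cannot even ensure polynomial conditioning at constant accuracy.

Two gaps remain. Algorithm 1 stores the past, is analyzed in exact arithmetic and is much slower than IOCA. Algorithm 2 is fast, but its i.i.d. bound on the pseudoinverse is roughly the square of the optimal one. We do not know whether one rule can have both advantages.

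## Appendix A. Proof of Lemma 3.1

Both conditional laws always exist. For $\mu$, this holds because $w(S)>0$. For $\nu$, it holds because only elements with $0<\nu_y<1$ are inspected. No element is inspected twice.

**The marginals satisfy $\mu_y\le\nu_y$.** For $y\in P$ they are equal. Otherwise put $A=S\cap P$ and $j=k-|A|$. Let $L$ be the Gram matrix of the projections of $Z\setminus P$ on $V_A^\perp$, and let $L^y$ be $L$ with row and column $y$ removed. For $T\subseteq Z\setminus P$ we have $w(A\cup T)=w(A)\det L_{T,T}$. Hence

$$1-\mu_y=\frac{e_j(L^y)}{e_j(L)},\qquad1-\nu_y=\frac{e_{j+1}(L^y)}{e_{j+1}(L)},\tag{A.1}$$

where $e_j$ is the $j$th elementary symmetric function of the eigenvalues.

If $e_j(L^y)=0$, both marginals equal one. Otherwise consider $e_{j+1}/e_j$ as a function of nonnegative eigenvalues. Its derivative in one eigenvalue is

$$\frac{\tilde e_j^2-\tilde e_{j-1}\tilde e_{j+1}}{e_j^2},$$

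where $\tilde e$ omits that eigenvalue. This is nonnegative by Newton's inequalities. By interlacing, the ordered eigenvalues of $L^y$, padded with a zero, are at most those of $L$. So $e_{j+1}(L^y)/e_j(L^y)\le e_{j+1}(L)/e_j(L)$, which proves the claim.

The weights (3) are therefore positive. At termination, $y\notin S'$ implies $\nu_y=0$, then $\mu_y=0$, and then $y\notin S$. Thus $S\subset S'$. There are at most $|Z|$ rounds, and (A.1) needs only Schur complements and characteristic polynomials.

**The law of $S'$.** Let $S\sim\mathrm{Vol}_k$. The choices of the procedure depend on $S$ only through the answers to earlier inspections. Given all choices and answers so far, $S$ therefore has law $\mu$.

Fix $T$ in the support of $\nu$. If $y$ is inspected next, the expected new value of $\nu(T)$ is

$$\nu(T)\Big[\frac{\mu_y}{\nu_y}1_{y\in T}+\frac{1-\mu_y}{1-\nu_y}1_{y\notin T}\Big]=\nu(T)\Big[1-\frac{\nu_y-\mu_y}{\nu_y(1-\nu_y)}(1_{y\in T}-\nu_y)\Big].$$

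The correction vanishes if $\nu_y=\mu_y$. Under (3), its average is proportional to

$$\sum_{y\in F}(1_{y\in T}-\nu_y)=\sum_{y\in Z}(1_{y\in T}-\nu_y)=(k+1)-(k+1)=0.$$

So $\nu(T)$ is a martingale. It starts at $\mathrm{Vol}_{k+1}(T)$ and ends at $1_{S'=T}$. □

## Appendix B. Proof of Theorem 4.1

Fix $Z$ with $|Z|=t$, and write $\pi=\pi_Z$ and $D=D(Z)$. Every nominated element is independent of the current set, so the algorithm stays in the support of $\pi$.

**Step 1: the size.** Under $\pi$, the size has the law of $\sum_i\xi_i$ for independent Bernoulli variables $\xi_i$. Its variance is at most $D$. For real $v$,

$$\mathbb E\big[|S|1_{|S|>v}\big]=\sum_i\mathbb E\xi_i\,\Pr\Big[\sum_{h\ne i}\xi_h>v-1\Big]\le D\Pr[|S|>v-1].\tag{B.1}$$

Taking $v=j$ gives $c_j\le jP_j$. Also $c_0=0$ and $\sum_jc_j=\operatorname{Var}|S|\le D$.

By (1),

$$(k+1)P_{k+1}=\sum_{|S|=k}\sum_{x\notin S}\pi(S+x)\le tP_k/\lambda.$$

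So the expected number of calls, $\lambda c_{k+1}/P_k$, is at most $t$. This proves the running time. For (5) we may assume $D\le\lambda/6$, since otherwise the bound exceeds one.

**Step 2: an ideal flow.** Let $q(x\mid S)$ be the nomination probability. For $|S|=k$ and $x\notin S$, define

$$a(S,x)=\frac{c_{k+1}}{P_k}q(x\mid S),\qquad \varphi(S,x)=\pi(S)a(S,x)=c_{k+1}\mathrm{Vol}_k(S)q(x\mid S).$$

Both are zero when $k=\operatorname{rank}X_Z$. View $\varphi(S,x)$ as a flow from $S$ to $S+x$, and write $\operatorname{div}$ for inflow minus outflow.

The outflow at $S$ is $c_{k+1}\mathrm{Vol}_k(S)$. By Lemma 3.1, the inflow is $c_k\mathrm{Vol}_k(S)$. Hence

$$\operatorname{div}\varphi(S)=(|S|-D)\pi(S),\qquad\sum_{S,x}\varphi(S,x)\le D.\tag{B.2}$$

The flow on one edge is at most the total inflow at its head. Therefore

$$\varphi(S,x)\le\frac{c_{k+1}}{P_{k+1}}\pi(S+x)\le\frac{k+1}\lambda\pi(S),\quad\text{so}\quad a(S,x)\le\frac{k+1}\lambda.\tag{B.3}$$

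**Step 3: the actual flow.** Let $\ell_x=\pi(x\in S)$ and $\alpha_x=\ell_x/(1-\ell_x)$. By (1), $\alpha_x\le1/\lambda$. Moreover, $\pi_{Z-x}(S)=(1+\alpha_x)\pi(S)$ for $S\not\ni x$.

When the state is $S$ and the input is $x$, the count $J$ is Poisson with mean $\lambda a$, where $a=a(S,x)$. The acceptance probability is thus $\hat a=a-\mathbb E(J/\lambda-1)_+$. If $a\le1/2$, then $(v-1)_+\le(v-a)^2/2$ for all $v$, and so

$$0\le a-\hat a\le\frac a{2\lambda}.$$

Put $\hat\varphi(S,x)=(1+\alpha_x)\pi(S)\hat a$. By (B.3), $|\hat\varphi-\varphi|\le\varphi/\lambda$ on edges with $|S|+1\le\lambda/2$. On the other edges, $|\hat\varphi-\varphi|\le\varphi$.

Our assumptions give $\lambda/2-1-D\ge\lambda/4$. By (B.1) and Chebyshev's inequality, the other edges carry total ideal flow

$$\sum_{j>\lambda/2}c_j\le D\Pr[|S|>\lambda/2-1]\le\frac{16D^2}{\lambda^2}\le\frac{3D}\lambda.$$

Consequently,

$$\sum_{S,x}|\hat\varphi-\varphi|\le4D/\lambda.\tag{B.4}$$

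**Step 4: one input.** Choose $x$ uniformly from $Z$, choose a state from $\pi_{Z-x}$, and process $x$. The resulting law $\tilde\pi$ satisfies

$$t\tilde\pi(S)=\pi(S)\sum_{x\notin S}(1+\alpha_x)+\operatorname{div}\hat\varphi(S).$$

Since $(1+\alpha_x)(1-\ell_x)=1$ and $\sum_x\ell_x=D$,

$$\sum_{x\notin S}(1+\alpha_x)=t-(|S|-D)-\sum_x\alpha_x(1_{x\in S}-\ell_x).$$

The size term cancels by (B.2), leaving

$$t(\tilde\pi-\pi)(S)=-\pi(S)\sum_x\alpha_x(1_{x\in S}-\ell_x)+\operatorname{div}(\hat\varphi-\varphi)(S).$$

The first term has $\ell_1$ norm at most $2D/\lambda$. By (B.4), the second has $\ell_1$ norm at most $8D/\lambda$. Thus $d_{\mathrm{TV}}(\tilde\pi,\pi)\le5D/(\lambda t)$.

**Step 5: induction.** Let $\Delta(Z)$ be the left side of (5), with $\Delta(\emptyset)=0$. Given $Z_t=Z$, the last input is uniform on $Z$. Given also $x_t=x$, the earlier inputs are a uniform ordering of $Z-x$. The transition depends only on $(Z,S_{t-1},x)$, and Markov kernels do not increase total variation. Hence

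$$\Delta(Z)\le\frac1t\sum_{x\in Z}\Delta(Z-x)+\frac{5D(Z)}{\lambda t}.$$

Every subset of $Z$ has effective dimension at most $D(Z)$. Iterating and using $\sum_{s\le t}1/s\le1+\ln t$ proves (5). □

## Appendix C. Proof of Theorem 4.2

**Part (a).** Set $p_t=0$ if $r_t=0$. Since $\|r_t\|=b^\top x_t$, Cauchy–Schwarz and the matrix determinant lemma give

$$p_t\le x_t^\top(\lambda I+\Sigma_t)^{-1}x_t\le\ln\frac{\det(\lambda I+\Sigma_t)}{\det(\lambda I+\Sigma_{t-1})}.$$

Summing, as in Cohen et al. (2016), bounds $\mathbb EK_N$. Next,

$$\mathcal E_t-\mathcal E_{t-1}=\|r_t\|^2-1_{\{x_t\text{ accepted}\}}\,b^\top\Sigma_tb.$$

Its conditional mean is $p_t\,b^\top(M_t-\Sigma_t)b\le\lambda'p_t$. Summing again proves (a).

**Part (b).** Let $C=\mathbb Ex_1x_1^\top\preceq I$ and $\rho=1+\eta$. Define

$$H_t=\frac{\lambda I+tC}{\lambda+t},\qquad Y_t=\operatorname{tr}\big(X_{S_t}^\top H_t^{-1}X_{S_t}\big)^{-1},$$

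with $Y_t=0$ when $S_t$ is empty. Then $C\preceq H_{t+1}\preceq H_t$, and

$$\|X_{S_t}^+\|_F^2\le(1+t/\lambda)Y_t.\tag{C.1}$$

*A covariance event.* For independent symmetric matrices $A_s$ and a fixed symmetric $H$, Lieb's theorem gives

$$\mathbb E\operatorname{tr}\exp\Big(H+\sum_sA_s\Big)\le\operatorname{tr}\exp\Big(H+\sum_s\ln\mathbb Ee^{A_s}\Big)$$

(Tropp, 2012). Since $\ln\mathbb Ee^{-\eta x_1x_1^\top}\preceq-(1-e^{-\eta})C$, i.i.d. inputs satisfy

$$\mathbb E\operatorname{tr}\exp\big((1-e^{-\eta})tC-\eta\Sigma_t\big)\le d.$$

This also holds in random order. Indeed, a convex function of a sample sum has no larger mean without replacement than with replacement (Hoeffding, 1963; Gross & Nesme, 2010).

Apply Markov's inequality and $1-e^{-\eta}\ge\eta/\rho$. With probability at least $1-\delta/2$, for all $t<N$,

$$\Sigma_t\succeq tC/\rho-\eta^{-1}\ln(2dN/\delta)I.$$

By the assumption on $\lambda$, this implies

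$$\lambda I+\Sigma_t\succeq(\lambda+t)H_t/\rho.\tag{C.2}$$

*One input.* Suppose that (C.2) holds at time $t$. Put $\tilde X=H_t^{-1/2}X_{S_t}$ and $\tilde x=H_t^{-1/2}x_{t+1}$, so that $Y_t=\|\tilde X^+\|_F^2$. Let $h$ be the distance from $\tilde x$ to the range of $\tilde X$.

By block inversion, appending $\tilde x$ increases $\|\tilde X^+\|_F^2$ by

$$\frac{1+\|\tilde X^+\tilde x\|^2}{h^2}.$$

Replacing $H_t$ by $H_{t+1}$ afterwards can only decrease the potential.

The vector $H_t^{1/2}b$ is orthogonal to the range of $\tilde X$, so $h^2\ge\|r_{t+1}\|^2/(b^\top H_tb)$. Together with (4) and (C.2), this gives

$$p_{t+1}\le\frac{\rho h^2}{\lambda+t}.$$

The factor $h^2$ therefore cancels in the expected increase.

Given the past, $\mathbb Ex_{t+1}x_{t+1}^\top\preceq\omega_tC$, where $\omega_t=1$ for i.i.d. inputs and $\omega_t=N/(N-t)$ in random order. Since $C\preceq H_t$, the conditional mean of $\|\tilde X^+\tilde x\|^2$ is at most $\omega_tY_t$. Thus

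$$\mathbb E[1+Y_{t+1}\mid\text{past}]\le(1+Y_t)\Big(1+\frac{\rho\omega_t}{\lambda+t}\Big)\le(1+Y_t)\Big(1+\frac{\omega_t}{\lambda+t}\Big)^\rho.$$

*Iteration.* Put $R=\prod_{t=0}^{N-1}(1+\omega_t/(\lambda+t))$. For i.i.d. inputs, $R=1+N/\lambda$. In random order,

$$\frac{\omega_t}{\lambda+t}\le\frac1{\lambda+t}+\frac1{N-t},$$

so $R\le(1+N/\lambda)(N+1)$.

Let $G$ be the event that (C.2) holds for all $t<N$. Iterating gives $\mathbb E[Y_N1_G]\le R^\rho$. Hence $Y_N\le2R^\rho/\delta$ with probability at least $1-\delta$, and (C.1) completes the proof. □

## Appendix D. Proofs of Corollary 4.2 and Proposition 4.1

**Corollary 4.2.** We use Björck's bounds (see Higham, 2002, Chapter 19). Modified Gram–Schmidt applied to $X$ computes factors with

$$\|X-\hat B\hat R\|\le c_1u\|X\|,\qquad\|I-\hat B^\top\hat B\|\le c_1u\kappa(X),$$

provided $c_1u\kappa(X)<1$. Here $c_1$ is polynomial in the dimensions. Below, $O^*(u)$ means at most $u$ times an absolute power of $\Gamma$. We may assume $u\le\Gamma^{-c}$ for a large $c$.

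Run the exact and floating-point algorithms with the same uniform random numbers. Suppose that they have so far accepted the same matrix $X$, and that $X$ obeys the random-order bound of Theorem 4.2(b) with $\eta=1$.

By Björck's bounds, $\hat B$ is orthonormal up to $O^*(u)$, and $\hat B\hat B^\top$ is within $O^*(u)$ of the projector on the range of $X$. The next computed residual is therefore within $O^*(u)$ of $r_t$.

The acceptance probability, as a function of the residual, is $\|r\|^4/(r^\top M_tr)$, extended by zero at $r=0$. Since $I\preceq M_t\preceq2NI$, this function is $O(N)$-Lipschitz on $\|r\|\le2$ and is evaluated with error $O^*(u)$. The next decisions thus differ with probability $O^*(u)$.

The exact run obeys the assumed bound throughout with probability at least $1-\delta$. A union bound over the $N$ inputs finishes the proof. □

**Proposition 4.1.** This is a standard sample compression argument. Fix $t<N$ and a subset $S$ of the dataset. Put $f(x)=\operatorname{dist}^2(x,V_S)\in[0,1]$ and

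$$W_{t,S}=\sum_{s\le\min(t,N-t)}\big(f(x_{t+s})-2f(x_s)\big).$$

Swapping each pair $(x_s,x_{t+s})$ independently with probability $1/2$ preserves random order. For $a,b\in[0,1]$,

$$\tfrac12\big(e^{4(a-2b)/9}+e^{4(b-2a)/9}\big)\le e^{-2(a+b)/9+2(a-b)^2/9}\le1.$$

So $\mathbb Ee^{4W_{t,S}/9}\le1$. Also $\sum_SN^{-|S|}\le e$. Hence, with probability at least $1-\delta$, all pairs $(t,S)$ satisfy

$$W_{t,S}\le\tfrac94\big(|S|\ln N+\ln(eN/\delta)\big).$$

Take $S=S_t$ for $t=1,2,4,\dots$, and use that later spans contain $V_{S_t}$. The first input contributes at most one. □

## Appendix E. Proof of Theorem 5.1

**The distribution.** Let $M$ be the largest integer with $3\cdot4^M\le d$. We use indices $v$ arranged in levels $\ell=M,\dots,2M+1$.

- For $\ell\le2M$, level $\ell$ has $n_\ell=\lceil2^\ell/M^3\rceil$ indices, each of probability $q_\ell=2^{-\ell}\ell\ln2$.
- The last level has $2\cdot4^M$ indices, which share probability $1/20$ equally.
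- The remaining probability, $19/20-O(1/M)$, goes to a coordinate vector $\mathbf e_0$.

Give each index its own further coordinate vector $\mathbf e_v$. These fit in $\mathbb R^d$ for large $M$. Let $g=\sum_vg_v\mathbf e_v$ be a unit vector with $g_v^2$ proportional to $2^{-\ell M/4}$, where $\ell$ is the level of $v$. Index $v$ represents the vector

$$z_v=\alpha_v\mathbf e_0+\gamma_\ell y_v,\qquad y_v=\mathbf e_v-g_vg,\qquad\gamma_\ell^2=1-\frac{\ell-M}{2M+2},$$

where $\alpha_v$ makes $\|z_v\|=1$.

Put $G(U)=\sum_{v\in U}g_v^2$. The vectors $y_v$ have Gram matrix $I-gg^\top$. Its principal minor on the complement of $U$ equals $G(U)$. Suppose that $\mathbf e_0$ has been accepted and $U$ is the set of unaccepted indices. Then $v\in U$ has squared residual

$$\gamma_\ell^2\big(1-g_v^2/G(U)\big).\tag{E.1}$$

**A good event.** Before the first acceptance, all residual norms equal one. So the probability that a vector other than $\mathbf e_0$ is accepted first is at most $1/20+o(1)$.

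After $\mathbf e_0$ is accepted, call a level *open* at a step if it has unaccepted indices and the threshold is at most their common residual norm. Openness is decided before the input is seen. The inputs at the open steps of a level therefore form an i.i.d. sequence from $Q$, which we extend by independent copies if it is finite. With probability $1-o(1)$, both of the following hold.

(i) For each $M\le\ell\le2M$, the first $2^\ell$ terms of the sequence of level $\ell$ contain the whole level.

(ii) For each $M<\ell\le2M+1$, its first $2^{\ell-1}$ terms miss at least $2^{M/3}$ indices of the level.

Indeed, (i) fails for a given level with probability at most $n_\ell2^{-\ell}\le2/M^3$. For $\ell\le2M$, the number missed in (ii) has mean

$$n_\ell(1-q_\ell)^{2^{\ell-1}}=(1+o(1))2^{\ell/2}/M^3.$$

Its variance is at most its mean, because the indicators are negatively correlated. Chebyshev's inequality gives failure probability $O(M^32^{-M/2})$. For the last level, at least $4^M$ indices are always missed. We work on the good event from now on.

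**The levels finish in order.** Let $o_\ell$ count the open steps of level $\ell$ so far. We claim that every unfinished level $\ell\le2M$ satisfies

$$o_{\ell+1}\le o_\ell<2^\ell.$$

This holds initially. If it holds before a step, then (ii) leaves at least $2^{M/3}$ indices of level $\ell+1$ in $U$. So $g_v^2/G(U)\le2^{-M/12}$ on level $\ell$.

By (E.1), for large $M$ the residual on level $\ell$ is then positive and exceeds that on level $\ell+1$. Thus level $\ell$ is open whenever level $\ell+1$ is. Every unaccepted vector of level $\ell$ that arrives at an open step is accepted. By (i), the level is finished once $o_\ell$ reaches $2^\ell$. This proves the claim. It also shows that level $\ell+1$ is unfinished whenever level $\ell$ is.

**Accuracy forces ill-conditioning.** Before any acceptance, the error is one. While level $2M$ is unfinished, at least half of the last level is unaccepted. By (E.1), the error under $Q$ is then at least

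$$\frac1{40}\cdot\frac12\,(1-4^{-M})>\frac1{100}.$$

So error at most $1/100$ forces $U$ into the last level, and then

$$G(U)\le2\cdot4^M\,2^{-M(M+1)/4}.$$

Let $A$ be the set of accepted indices. Combine their vectors with coefficients $g_v/\gamma_\ell$, and use $\mathbf e_0$ to cancel the zeroth coordinate. The coefficient vector has squared norm at least $G(A)$. The combination has squared norm

$$\Big\|\sum_{v\in A}g_vy_v\Big\|^2=G(A)G(U).$$

The columns are unit vectors, so $\kappa\ge G(U)^{-1/2}\ge2^{M^2/9}$ for large $M$. Since $\log_2d\le2M+4$, this is at least $d^{(\log_2d)/40}$ for large $d$. □
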